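# A Short Proof of the Regret Bound for Bandit Learning Through Biased Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the finite-time regret bound of Liu, Hsieh, Bhattacharya and Kumar for the Biased Maximum Likelihood Estimation (BMLE) algorithm on Bernoulli bandits. The proof works directly with the estimator and never compares the indices of two arms. One application of Markov's inequality shows that the estimated optimal reward is rarely too low. A deterministic counting argument then handles all the sub-optimal arms. The resulting bound is stronger than the original: the coefficient of the bias for an arm with gap $\Delta_i$ drops from $32/(3\Delta_i)$ to $2$, and the additive constant is explicit.

## 1 Introduction

A learner who always acts on a maximum likelihood estimate can stop collecting the very observations that would correct that estimate. Kumar and Becker [3] addressed this difficulty in adaptive control by tilting the likelihood toward models with a better optimal value. The strength of the tilt at time $t$ is set by a bias $\alpha(t)$.

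Liu, Hsieh, Bhattacharya and Kumar [1] analyzed the regret of this method on $N$-armed Bernoulli bandits. Their main theorem [1, Propositions 3 and 4] has two parts. First, if $\alpha(t)=\gamma(t)\log t$ with $\gamma(t)\to\infty$, then

$$
\mathrm{Regret}(T)\le\sum_{i=2}^N\left(\frac{32}{3\Delta_i}\,\alpha(T)+\Delta_i\big(2\log T+C_\gamma(\theta)\big)\right), \tag{1}
$$

where $\Delta_i$ is the gap of arm $i$ and $C_\gamma(\theta)$ does not depend on $T$. Second, if a lower bound on the minimum gap is known, a suitable constant $\gamma$ gives regret $O(\log T)$. The proof in [1] establishes four lemmas about a closed-form index. It then applies Hoeffding's inequality to every arm, takes a union bound over pairs of sample sizes, and separates four cases.

This paper makes two contributions. (i) We prove both parts from two elementary lemmas, with no estimates of the index, no confidence intervals, no union bound over sample sizes and no case analysis. (ii) We obtain a sharper bound that holds for every nonnegative bias sequence, and in which the coefficient of the bias does not involve the gaps.

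**Related work.** The later version [2] of [1] treats exponential families, and attributes the first Bernoulli index of this kind to Becker and Kumar. It biases the canonical parameter, which gives a different Bernoulli algorithm. Its analysis again rests on monotonicity and pairwise comparison lemmas for the index.

The closest argument to ours is that of Mete, Singh, Liu and Kumar [4] for Markov decision processes, also with a different bias term. They bound the optimal index from below by inserting the true parameter, and a sub-optimal index from above by its estimated value. To finish, they use confidence intervals, Pinsker's inequality, a reverse Pinsker inequality, and a known lower bound on the nonzero transition probabilities. We also insert the true parameter. This step goes back to [3], and is used with likelihood ratio martingales in the $\sqrt T$-type regret analysis of [5].

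Our other ingredients also have precedents. Averaging likelihood ratios over a uniform parameter is the method of Ville [6] and Robbins [7]. Splitting the rounds at a level just below the optimal mean is standard for index policies; see, for example, [8]. The quantity we call the deficit is, up to sign, the decision statistic of Tamatsukuri and Takahashi [9], whose algorithm is given that level as an input. Cowan and Katehakis [10] showed that adding a bonus $g(t)/n$ to a mean of $n$ samples gives regret almost surely asymptotic to $(N-1)g(T)$, which anticipates the form of our leading term. What we add is the observation that the BMLE equation bounds the deficit along every sample path, so the sub-optimal arms need no deviation estimate.

## 2 Problem Setup

There are $N\ge2$ Bernoulli arms with means $1\ge\theta_1>\theta_2\ge\cdots\ge\theta_N\ge0$. Write $\Delta_i:=\theta_1-\theta_i$ and $\Delta:=\Delta_2$. In round $t$ the learner uses the history $\mathcal H_{t-1}$ to choose an arm $\pi_t$. Given this history and choice, the reward $X_t$ is Bernoulli with mean $\theta_{\pi_t}$.

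Let $N_i(t)$ and $S_i(t)$ count the pulls and the successes of arm $i$ in the first $t$ rounds. Conditioning in each round gives Wald's identity $\mathbb E[S_i(T)]=\theta_i\,\mathbb E[N_i(T)]$, and therefore

$$
\mathrm{Regret}(T):=T\theta_1-\mathbb E\Big[\sum_{t=1}^T X_t\Big]=\sum_{i=2}^N\Delta_i\,\mathbb E[N_i(T)].
$$

We use the conventions $0^0=1$ and $0\log0=0$.

## 3 The BMLE Algorithm

Fix a deterministic sequence $\alpha(t)\ge0$, and put $\bar\alpha(T):=\max_{t\le T}\alpha(t)$. At the start of round $t$, the likelihood of the observations from arm $i$ is

$$
\ell_{t,i}(u):=u^{S_i(t-1)}(1-u)^{N_i(t-1)-S_i(t-1)},\qquad u\in[0,1].
$$

The algorithm computes

$$
\hat\theta_t\in\operatorname*{argmax}_{\mu\in[0,1]^N}\ \Big(\max_j\mu_j\Big)^{\alpha(t)}\prod_{j=1}^N\ell_{t,j}(\mu_j) \tag{2}
$$

and pulls an arm $\pi_t\in\operatorname{argmax}_i\hat\theta_{t,i}$. Ties may be broken in any way. The maximum in (2) is positive, since the objective is positive at $(\frac12,\dots,\frac12)$.

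**Remark 1** This definition includes the index form of the algorithm in [1]. With $n=N_i(t-1)$, $s=S_i(t-1)$ and $\alpha=\alpha(t)$, that index is

$$
\begin{aligned}
I_i(t)&:=\log\frac{\max_u u^\alpha\ell_{t,i}(u)}{\max_u\ell_{t,i}(u)}\\
&=(s+\alpha)\log(s+\alpha)+n\log n-(n+\alpha)\log(n+\alpha)-s\log s.
\end{aligned}
\tag{3}
$$

For $\alpha>0$, interchanging the maxima over $\mu$ and $j$ in (2) shows that an arm of largest index is a largest coordinate of some maximizer. In the first round there are no data, and every arm is allowed. The regret bound below does not use (3).

## 4 Analysis of the BMLE Algorithm for Bernoulli Rewards

We compare the estimated optimal reward with the midpoint of the two best means. Define

$$
m_t:=\max_i\hat\theta_{t,i},\qquad q:=\theta_1-\frac\Delta2>0,
$$

and call round $t$ *pessimistic* if $m_t<q$. The first lemma says that such rounds are rare.

**Lemma 1** *For every $t\ge1$, we have $\mathbb P(m_t<q)\le t\,e^{-\Delta\alpha(t)/2}$.*

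Next, define the *deficit* of arm $i$ by $D_i(t):=qN_i(t)-S_i(t)$. Let $B_i(T)$ be the number of pessimistic rounds up to $T$ in which arm $i$ is pulled.

**Lemma 2** *On every sample path, $D_i(T)\le\bar\alpha(T)+1+B_i(T)$ for all $i$ and $T\ge1$.*

Appendices A and B prove these lemmas. Together they give the main results.

**Proposition 1** *For every nonnegative bias sequence and every $T\ge1$, the BMLE algorithm satisfies*

$$
\mathrm{Regret}(T)\le2(N-1)\big(\bar\alpha(T)+1\big)+2\sum_{t=1}^T t\,e^{-\Delta\alpha(t)/2}. \tag{4}
$$

**Proposition 2** *Let $\alpha(t)=\gamma(t)\log t$ with $\gamma(t)>0$.*

*(i) If $\gamma(t)\to\infty$, then for all $T\ge1$,*

$$
\mathrm{Regret}(T)\le\sum_{i=2}^N\big(2\bar\alpha(T)+\Delta_iC_\gamma(\theta)\big),\qquad
C_\gamma(\theta):=\frac2\Delta\Big(1+\sum_{t=1}^\infty t^{\,1-\Delta\gamma(t)/2}\Big)<\infty.
$$

*(ii) If $0<\underline\Delta\le\Delta$ and $\gamma$ is a constant with $\gamma\ge4/\underline\Delta$, then for all $T\ge1$,*

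$$
\mathrm{Regret}(T)\le2N(\gamma\log T+1).
$$

**Proof Sketch:** Each pull of a sub-optimal arm $i$ costs $\Delta_i$ and raises its deficit by at least $\Delta_i/2$ in expectation. The regret is therefore at most twice the total expected deficit of these arms, which the two lemmas bound. Appendix C gives the complete proof. □

**Remark 2** Proposition 2 contains both parts of the theorem of [1]. For a nondecreasing bias, $\bar\alpha(T)=\alpha(T)$, so part (i) implies (1) because $2\le32/(3\Delta_i)$. Part (ii) covers the constant $\gamma$ of [1, Proposition 4], which is at least $4/\Delta$. Indeed, Case 3 of the proof there already requires $\gamma\ge32/(3\Delta^2M^*)$ for an auxiliary quantity $M^*\le1$.

**Remark 3** The proof in [1] tacitly uses $\alpha(t)\le\alpha(T)$ for $t\le T$. For a bias that is not monotone, (1) must be read with $\bar\alpha(T)$ in place of $\alpha(T)$, and part (i) proves it in that form. Appendix D shows that (1) can fail otherwise.

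## 5 Concluding Remarks

The regret bound for BMLE follows from two consequences of the definition (2). The estimate scores at least as well as the vector obtained by inserting the true mean of the best arm, and this makes pessimistic rounds rare. The estimate also credits the selected arm with exactly $\alpha(t)$ fictitious successes, and this limits the deficit the arm can build up in the other rounds. It would be interesting to know whether a similar deficit argument shortens the analysis for Markov decision processes.

## Appendix

### A Proof of Lemma 1

Write $\ell=\ell_{t,1}$, $n=N_1(t-1)$, $s=S_1(t-1)$ and $\alpha=\alpha(t)$. Almost surely $\ell(\theta_1)>0$.

Replacing the first coordinate of $\hat\theta_t$ by $\theta_1$ cannot increase the objective in (2). The likelihoods of the other arms are positive and cancel, leaving $\theta_1^\alpha\,\ell(\theta_1)\le m_t^\alpha\,\ell(\hat\theta_{t,1})$. Since $q/\theta_1\le1-\Delta/2\le e^{-\Delta/2}$, we get

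$$
m_t<q\quad\Longrightarrow\quad\frac{\ell(\hat\theta_{t,1})}{\ell(\theta_1)}\ge e^{\Delta\alpha/2}. \tag{5}
$$

It remains to bound the mean of this ratio. The number $\binom ns\ell(\hat\theta_{t,1})$ is a binomial probability, so it is at most $1$. By the Beta integral and $n+1\le t$,

$$
\ell(\hat\theta_{t,1})\le\binom ns^{-1}=(n+1)\int_0^1\ell(u)\,du\le t\int_0^1\ell(u)\,du. \tag{6}
$$

For fixed $u$, the likelihood ratio $\ell_{t,1}(u)/\ell_{t,1}(\theta_1)$ starts at $1$ and changes only when arm 1 is pulled. It is then multiplied by a factor of conditional mean $\theta_1\frac u{\theta_1}+(1-\theta_1)\frac{1-u}{1-\theta_1}=1$, or by $u\le1$ if $\theta_1=1$. Hence $\mathbb E[\ell(u)/\ell(\theta_1)]\le1$.

By (6) and Tonelli's theorem, the ratio in (5) has mean at most $t$. Markov's inequality gives the lemma. □

### B Proof of Lemma 2

Suppose $\pi_t=i$, and write $n=N_i(t-1)$, $s=S_i(t-1)$ and $\alpha=\alpha(t)$. The function $\mu_i^\alpha\prod_j\ell_{t,j}(\mu_j)$ never exceeds the objective in (2) and equals it at $\hat\theta_t$, so $\hat\theta_t$ maximizes this function too. Thus $m_t=\hat\theta_{t,i}$ maximizes $u^{s+\alpha}(1-u)^{n-s}$ on $[0,1]$, which gives

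$$
(n+\alpha)\,m_t=s+\alpha.
$$

If round $t$ is not pessimistic, it follows that

$$
D_i(t-1)=qn-s\le m_tn-s=(1-m_t)\alpha\le\alpha(t). \tag{7}
$$

Let $\tau\le T$ be the last non-pessimistic round in which arm $i$ is pulled, with $\tau=0$ if there is none. The deficit starts at $0$, changes only when arm $i$ is pulled, and rises by at most $1$ per pull. So (7) gives $D_i(\tau)\le\bar\alpha(T)+1$. In rounds $\tau+1,\dots,T$ the arm is pulled at most $B_i(T)$ times, and the lemma follows. □

### C Proof of Propositions 1 and 2

For $i\ge2$ we have $q-\theta_i=\Delta_i-\Delta/2\ge\Delta_i/2$. Hence $\mathbb E[D_i(T)]=(q-\theta_i)\,\mathbb E[N_i(T)]\ge\frac12\Delta_i\,\mathbb E[N_i(T)]$. Summing over $i\ge2$ and applying Lemma 2,

$$
\mathrm{Regret}(T)\le2\sum_{i=2}^N\mathbb E[D_i(T)]\le2(N-1)\big(\bar\alpha(T)+1\big)+2\sum_{t=1}^T\mathbb P(m_t<q).
$$

Lemma 1 now gives Proposition 1.

When $\alpha(t)=\gamma(t)\log t$, the summand in (4) is $t^{1-\Delta\gamma(t)/2}$. In part (i) of Proposition 2 it is eventually at most $t^{-2}$, so $C_\gamma(\theta)$ is finite, and the bound follows from $\Delta_i\ge\Delta$. In part (ii) it is at most $1/t$, so the sum is at most $1+\log T\le1+\gamma\log T$. □

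### D The Example for Remark 3

This example is not needed for the results above. Take $\theta=(\frac12,0)$, with $\alpha(t)=\sqrt t\log t$ for odd $t$ and $\alpha(t)=(\log t)^2$ for even $t$. Then $\gamma(t)\to\infty$ and $\alpha(t)=o(t)$.

Consider the odd rounds $t$ with $N_2(t-1)\le t^{1/4}$. Arm 2 has no successes, so taking $u=1-1/t$ in the numerator of (3) gives

$$
I_2(t)\ge\alpha(t)\log(1-1/t)-t^{1/4}\log t=-o(\alpha(t)).
$$

In these rounds arm 1 has been pulled $t-o(t)$ times. By (3) and the strong law of large numbers, almost surely

$$
I_1(t)\le\alpha(t)\log\frac{S_1(t-1)+\alpha(t)}{N_1(t-1)+\alpha(t)}=-\big(\log2+o(1)\big)\alpha(t).
$$

So, almost surely, arm 2 is pulled in all sufficiently late rounds of this kind.

If $N_2(T)\le(T/2)^{1/4}$, then every odd $t\in(T/2,T]$ is such a round. For large $T$ this forces $N_2(T)\ge T/4-1$, a contradiction. Hence almost surely $N_2(T)>(T/2)^{1/4}$ for all large $T$, and Fatou's lemma gives $\mathrm{Regret}(T)=\Omega(T^{1/4})$. Along even $T$, however, the right side of (1) is $O((\log T)^2)$. □
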